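# The worst case for the KL divergence of max-of-n

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler divergence from a distribution to the maximum of $n$ i.i.d. samples falls short of $\log n-\frac{n-1}{n}$ when the distribution has atoms. We determine the largest possible shortfall exactly, for every $n$ and every value of the largest atom probability $p_{\max}$, and we identify the distributions that attain it. It follows that the shortfall is less than $0.162\,np_{\max}$. This proves a conjecture of Hilton, and we find its optimal constant. When $n$ is large and $np_{\max}$ is small, the worst shortfall is asymptotic to $(np_{\max})^2/24$. We also find the exact worst case for a given collision probability, which is the optimal form of a bound of Beirami et al. The main tool is a rearrangement and majorization theorem, which for $n\ge3$ extends to Rényi divergences of every finite order greater than 1.

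## 1 Introduction

*Best-of-n sampling* draws $n$ independent outputs from a model and keeps the one that a reward model scores most highly. Its departure from the original model is usually measured by KL divergence. If ties are broken uniformly at random, this divergence is $D_{\mathrm{KL}}(P_{(n)}\parallel P)$, where $P$ is the distribution of one score and $P_{(n)}$ is the distribution of the largest of $n$ scores. Following Stiennon et al. [2020], it is commonly reported as

$$K_n=\log n-\frac{n-1}{n}.$$

This value is exact if $P$ has no atoms. Language models are discrete, so we need to control the error

$$\varepsilon(P)=K_n-D_{\mathrm{KL}}\left(P_{(n)}\parallel P\right).$$

Suppose that $P$ has finite support, with probabilities $q_j$, the largest of which is $p_{\max}$. Hilton [2023, Theorem 1] proved that

$$0\le\varepsilon<np_{\max}+\frac{n^3p_{\max}^2}{4},$$

and conjectured that $\varepsilon<np_{\max}/4$. Beirami et al. [2025, Theorem 3.4] proved that $\varepsilon\le2n(n-1)\sum_jq_j^2$. We replace both of these upper bounds by the best possible ones, for arbitrary distributions over $\mathbb R$.

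- In Section 2, we express $\varepsilon$ as a sum with one term for each atom.
- In Section 3, we solve the extremal problem. For $n\ge3$, the error is largest when every atom has probability $p_{\max}$ except for the lowest, which takes the remainder. For $n=2$, the remainder goes to the highest atom. More generally, we find the best and worst arrangements of any given collection of atoms.
- In Section 4, we estimate this worst case. In particular, we prove
$$\varepsilon\le\frac{5\log5-4}{25}\,np_{\max}\qquad\text{and, for }n\ge3,\qquad\varepsilon\le\frac{n(n-1)^2}{24(n-2)}\,p_{\max}^2.$$
The first constant is the best absolute constant, and the second is optimal for each $n$.
- In Section 5, we find the exact worst case given $\sum_jq_j^2$, and for $n\ge4$ also given $\sum_jq_j^3$.
- In Section 6, we extend the results of Section 3 to other divergences.

Hilton considers the example $n\le10^3$ and $p_{\max}\le10^{-6}$, where his theorem gives $\varepsilon<1.25\times10^{-3}$. Our results give $\varepsilon<4.2\times10^{-8}$.

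## 2 Reduction to intervals

Throughout, $n\ge2$ is an integer and $P$ is a probability distribution over $\mathbb R$ with cumulative distribution function $F$. Let $g(u)=nu^{n-1}$, the density of the largest of $n$ uniform samples from $[0,1]$. For $0\le a<b\le1$, the average of $g$ over $[a,b]$ is

$$A(a,b)=\frac{b^n-a^n}{b-a}.$$

**Definition.** The *cell* of an atom $x$ of $P$ is the interval $[F(x-),F(x)]$. The *loss* of an interval $[a,b]$ is

$$L(a,b)=\int_a^bg(u)\log\frac{g(u)}{A(a,b)}\,\mathrm du=(b^n-a^n)\left(K_n-\log A(a,b)\right)+(n-1)\left(b^n\log b-a^n\log a\right).$$

We set $A(a,a)=g(a)$ and $L(a,a)=0$. Losses are non-negative by Jensen's inequality, and $L(0,p)=K_np^n$.

The next statement is the identity behind the inequality $\varepsilon\ge0$. The reduction is standard, and versions of it are used by Beirami et al. [2025], Gui et al. [2024] and Mroueh [2024].

**Proposition 1.** *The error $\varepsilon(P)$ is the sum of the losses of the cells of $P$.*

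*Proof.* Let $F^{-1}$ be the quantile function and let $U$ be uniform on $[0,1]$. Since $F^{-1}$ is non-decreasing, it maps the uniform distribution to $P$ and the distribution with density $g$ to $P_{(n)}$. Hence the likelihood ratio $\mathrm dP_{(n)}/\mathrm dP$, evaluated at $F^{-1}(U)$, is $\mathbb E[g(U)\mid F^{-1}(U)]$.

Up to endpoints, the preimage of an atom under $F^{-1}$ is its cell. Outside the cells, $F(F^{-1}(u))=u$. So the likelihood ratio is almost surely $A(a,b)$ when $U$ lies in a cell $[a,b]$, and $g(U)$ otherwise. Subtracting the resulting expression for the divergence from $\int_0^1g\log g=K_n$ gives the result. □

Any family of non-degenerate intervals in $[0,1]$ with disjoint interiors is the family of cells of some distribution: start with the uniform distribution and collapse each interval to its midpoint. We can therefore work entirely with intervals.

## 3 The worst case

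**Definition.** For $0<p\le1$, the *staircase distribution* $P_p^*$ has $\lfloor1/p\rfloor$ atoms of probability $p$, and one further atom carrying the remaining probability, if there is any. This further atom is the lowest if $n\ge3$ and the highest if $n=2$. We write $E_n(p)=\varepsilon(P_p^*)$.

Only the order of the atoms matters here, and we regard $P_p^*$ as defined up to an increasing relabeling. Explicitly,

$$E_n(p)=K_n-\sum_{j=1}^{\lceil1/p\rceil}\left|u_j^n-u_{j-1}^n\right|\log\frac{u_j^n-u_{j-1}^n}{u_j-u_{j-1}},\qquad u_j=\begin{cases}\max(1-jp,0)&\text{if }n\ge3,\\ \min(jp,1)&\text{if }n=2.\end{cases}$$

Our main result gives the optimal bounds on $\varepsilon$ in terms of $n$ and $p_{\max}$, in both directions.

**Theorem 1.** *Let $P$ be a distribution over $\mathbb R$ whose largest atom has probability $p>0$. Then*

$$K_np^n\le\varepsilon(P)\le E_n(p)\quad\text{if }n\ge3,\qquad\qquad L(1-p,1)\le\varepsilon(P)\le E_2(p)\quad\text{if }n=2.$$

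*The upper bound is attained if and only if $P$ is the staircase distribution $P_p^*$, and it is strictly increasing in $p$. The lower bound is attained by a distribution with one atom.*

We deduce this from a more general statement. Let $q=(q_1,q_2,\ldots)$ list the probabilities of the atoms in non-increasing order, padded with zeros if necessary. Put $s_0=0$ and $s_j=q_1+\cdots+q_j$. Stacking the cells from the top of $[0,1]$ or from the bottom, longest first, gives the errors

$$\varepsilon_{\mathrm{top}}(q)=\sum_{j\ge1}L(1-s_j,1-s_{j-1}),\qquad\varepsilon_{\mathrm{bot}}(q)=\sum_{j\ge1}L(s_{j-1},s_j).$$

Let $(\varepsilon^-,\varepsilon^+)$ denote $(\varepsilon_{\mathrm{bot}},\varepsilon_{\mathrm{top}})$ if $n\ge3$, and $(\varepsilon_{\mathrm{top}},\varepsilon_{\mathrm{bot}})$ if $n=2$.

**Theorem 2.** *Let $P$ have atom probabilities $q$.*

*(a) We have $\varepsilon^-(q)\le\varepsilon(P)\le\varepsilon^+(q)$. If $P$ has finite support, then the upper bound is attained only when the cells of $P$ are the intervals in the definition of $\varepsilon^+(q)$.*

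*(b) Let $q'\ne q$ be another such sequence, whose partial sums satisfy $s_j\le s_j'\le1$ for all $j$. Then $\varepsilon^+(q)<\varepsilon^+(q')$.*

For $n\ge3$, part (a) says that among all strict rankings of a model's outputs, ranking by likelihood gives the smallest KL divergence, and the reverse ranking gives the largest. Part (b) says that $\varepsilon^+$ is strictly increasing under weak majorization [Marshall et al., 2011].

The proof, given in Appendix A, studies three operations: sliding a cell, exchanging two adjacent cells, and moving the boundary between two adjacent cells. The case $n=2$ differs because a short cell of length $\delta$ at $u$ has loss approximately $n(n-1)^2u^{n-3}\delta^3/24$. This decreases with $u$ when $n=2$ and increases when $n\ge4$. When $n=3$, the direction is decided by higher-order terms.

*Proof of Theorem 1.* We have $s_j\le\min(jp,1)$, and the right-hand side gives the partial sums for $P_p^*$. So Theorem 2 gives the upper bound. If equality holds, then $P$ has the same atom probabilities as $P_p^*$ by part (b), and they are in the same order by part (a). Part (b) also shows that $E_n$ is strictly increasing. The lower bound is the first term of $\varepsilon^-(q)$, and it is attained when the corresponding interval is the only cell. □

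## 4 The size of the worst case

The behavior of $E_n(p)$ for large $n$ is described by the function

$$\varphi(\lambda)=\log\frac{\lambda}{1-e^{-\lambda}}-1+\frac{\lambda}{e^\lambda-1}.$$

It is asymptotic to $\lambda^2/24$ as $\lambda\to0$, and equals $\log\lambda-1+o(1)$ as $\lambda\to\infty$.

**Theorem 3.** *Let $0<p\le1$.*

*(a) We have*

$$E_n(p)\le\frac{n(n-1)^2}{24(n-2)}\,p^2\quad\text{for }n\ge3,\qquad E_2(p)\le\left(K_2+\frac1{12}\log\frac1p\right)p^2.$$

*For each fixed $n$, the ratio of the two sides tends to 1 as $p\to0$.*

*(b) For $n\ge3$,*

$$\left(\frac{n-1}{n}\right)^2\varphi(np)\le E_n(p)\le\frac{n}{n-2}\,\varphi(np).$$

*(c) For $n\ge2$,*

$$E_n(p)\le c_*\,np,\qquad\text{where}\quad c_*=\frac{K_5}{5}=\frac{5\log5-4}{25}=0.16188\ldots,$$

*with equality only for $n=5$ and $p=1$.*

The proof is in Appendix B. Together with Theorem 1, part (c) proves Hilton's conjecture. It also shows that the constant $0.17$, which he observed numerically for uniform distributions, is valid for every distribution.

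Part (b) determines the worst case up to a factor $1+O(1/n)$, uniformly in $p$. Hilton's theorem gives $\varepsilon\to0$ when $p_{\max}=o(n^{-3/2})$. By part (c), $p_{\max}=o(n^{-1})$ is sufficient, and by part (b), no weaker condition on $p_{\max}$ is.

## 5 The worst case for a given Rényi entropy

Write $\|q\|_\alpha=(\sum_jq_j^\alpha)^{1/\alpha}$. For a discrete distribution and $\alpha>1$, fixing this norm amounts to fixing the Rényi entropy of order $\alpha$. In particular, $\|q\|_2^2$ is the collision probability. For small $\alpha$, the worst case under this constraint is a single atom.

**Theorem 4.** *Let $P$ have atom probabilities $q$. If $n\ge4$ and $1\le\alpha\le3$, or if $n=3$ and $1\le\alpha\le2$, then*

$$\varepsilon(P)\le L\left(1-\|q\|_\alpha,\,1\right).$$

*If $n=2$ and $1\le\alpha\le2$, then $\varepsilon(P)\le K_2\|q\|_\alpha^2$. In each case the bound is attained for every value of $\|q\|_\alpha$ in $[0,1]$. The displayed inequality fails for every $\alpha>3$.*

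The proof is in Appendix C. We do not determine the worst case for the remaining finite values of $\alpha$.

Beirami et al. [2025, Corollary 4.2] introduced the function $d_n(r)=K_n-L(1-r,1)$. For finitely supported $P$, they showed that the divergence is at most $d_n(p_{\mathrm{top}})$, where $p_{\mathrm{top}}$ is the probability of the highest score. Theorem 4 shows that the same function also gives a lower bound. For $n\ge4$,

$$d_n\left(\|q\|_2\right)\le d_n\left(\|q\|_3\right)\le D_{\mathrm{KL}}\left(P_{(n)}\parallel P\right)\le d_n\left(p_{\mathrm{top}}\right).$$

## 6 Other divergences

For a convex function $f$ with $f(1)=0$, write $D_f(P'\parallel P)=\int f(\mathrm dP'/\mathrm dP)\,\mathrm dP$.

**Theorem 5.** *Let $n\ge3$. Suppose that $f$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, and that $vf''(v)$ is positive and non-decreasing. Then Theorem 2 holds with $\varepsilon$ and $L$ replaced by*

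$$\varepsilon_f(P)=\int_0^1f(g(u))\,\mathrm du-D_f\left(P_{(n)}\parallel P\right),\qquad L_f(a,b)=\int_a^bf(g(u))\,\mathrm du-(b-a)f(A(a,b)).$$

*In particular, $P_p^*$ is the unique minimizer of $D_f(P_{(n)}\parallel P)$ among distributions with $p_{\max}\le p$.*

Taking $f(v)=v^\gamma-1$ covers the $\chi^2$ divergence and the Rényi divergences of all orders $\gamma\in(1,\infty)$. The proof is in Appendix D.

## A Proof for the worst case

In all of the appendices we write $m=n-1$ and

$$B(s,t)=s\log\frac st-s+t.$$

This function vanishes at $t=s$, and strictly increases as either argument moves away from the other. Differentiating the definition of $L$ gives

$$\partial_bL(a,b)=B(g(b),A(a,b)),\qquad\partial_aL(a,b)=-B(g(a),A(a,b)).\tag{1}$$

These derivatives extend continuously to the closed triangle $0\le a\le b\le1$, with value 0 on the diagonal. At the origin this holds because they are homogeneous of degree $m\ge1$. We may therefore use the chain rule along any segment in the triangle.

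**Lemma 1 (sliding).** *For $0<a<b\le1$,*

$$(\partial_a+\partial_b)L(a,b)=(g(b)-g(a))\,\Psi\!\left(\frac{a}{b-a}\right),$$

*where the function $\Psi$ depends only on $n$. It is positive and strictly decreasing if $n\ge3$, and negative and strictly increasing if $n=2$.*

For $n=3$, the positivity of $\Psi$ is the inequality of Sándor [1991] between the identric and Heronian means. We will need the monotonicity as well.

*Proof.* Write $a=ce^{-z}$ and $b=ce^z$ with $z>0$, and let $h(x)=x\coth x$. Then

$$g(a)=g(c)e^{-mz},\qquad g(b)=g(c)e^{mz},\qquad A(a,b)=g(c)\frac{\sinh nz}{n\sinh z}.$$

By (1),

$$\begin{aligned}\frac{(\partial_a+\partial_b)L(a,b)}{g(b)-g(a)}&=\frac{g(b)\log g(b)-g(a)\log g(a)}{g(b)-g(a)}-1-\log A(a,b)\\&=h(mz)-1-\log\frac{\sinh nz}{n\sinh z}.\end{aligned}$$

Call the last expression $\psi(z)$, so that $\Psi(r)=\psi\left(\frac12\log(1+1/r)\right)$. Since $\psi(0+)=0$, it suffices to show that $\psi'>0$ for $n\ge3$ and $\psi'<0$ for $n=2$. We have

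$$z\psi'(z)=mz\,h'(mz)-h(nz)+h(z)=mz\,h'(mz)-\int_z^{nz}h'(x)\,\mathrm dx.\tag{2}$$

For $x>0$,

$$h''(x)=\frac{2(x\cosh x-\sinh x)}{\sinh^3x}>0,\qquad h'''(x)=\frac{3\sinh2x-2x(2+\cosh2x)}{\sinh^4x}<0.$$

The second sign follows from $y(2+\cosh y)-3\sinh y=\sum_{k\ge2}(2k-2)y^{2k+1}/(2k+1)!$. Thus $h'$ is strictly increasing and strictly concave.

If $n\ge3$, then $[z,nz]$ has length $mz$ and midpoint $(n+1)z/2\le mz$. By Jensen's inequality,

$$\int_z^{nz}h'(x)\,\mathrm dx<mz\,h'\!\left(\frac{(n+1)z}{2}\right)\le mz\,h'(mz),$$

so (2) is positive. If $n=2$, then (2) is $zh'(z)-\int_z^{2z}h'$, which is negative. □

**Lemma 2 (exchanging).** *Let $a\ge0$, $0<x<y$ and $b=a+x+y\le1$. Then*

$$\Delta=L(a,a+x)+L(a+x,b)-L(a,a+y)-L(a+y,b)$$

*is positive if $n\ge3$ and negative if $n=2$.*

*Proof.* We can write $\Delta$ as the effect of sliding the long cell up by $x$, minus the effect of sliding the short cell up by $y$. By Lemma 1, these are

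$$\begin{aligned}L(a+x,b)-L(a,a+y)&=\int_0^x\!\!\int_0^yg'(a+s+t)\,\Psi\!\left(\frac{a+s}{y}\right)\mathrm dt\,\mathrm ds,\\ L(a+y,b)-L(a,a+x)&=\int_0^x\!\!\int_0^yg'(a+s+t)\,\Psi\!\left(\frac{a+t}{x}\right)\mathrm dt\,\mathrm ds.\end{aligned}$$

Both integrals converge absolutely, since they are finite and $\Psi$ has constant sign. In the second integral, interchange $s$ and $t$ on the square $[0,x]^2$. Subtracting then gives

$$\begin{aligned}\Delta={}&\int_0^x\!\!\int_0^xg'(a+s+t)\left[\Psi\!\left(\frac{a+s}{y}\right)-\Psi\!\left(\frac{a+s}{x}\right)\right]\mathrm dt\,\mathrm ds\\&+\int_0^x\!\!\int_x^yg'(a+s+t)\left[\Psi\!\left(\frac{a+s}{y}\right)-\Psi\!\left(\frac{a+t}{x}\right)\right]\mathrm dt\,\mathrm ds.\end{aligned}$$

In the interior of each region, $g'>0$ and the first argument of $\Psi$ is smaller than the second. The monotonicity in Lemma 1 finishes the proof. □

**Lemma 3 (moving a boundary).** *Let $c>0$, $y>0$ and $0\le x\le y$. Whenever the intervals involved lie in $[0,1]$,*

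$$\begin{aligned}B(g(c),A(c,c+y))&>B(g(c),A(c-x,c))&&\text{if }n\ge3,\\ B(g(c),A(c-y,c))&>B(g(c),A(c,c+x))&&\text{if }n=2.\end{aligned}$$

*Proof.* The left-hand sides are positive and increasing in $y$, and the right-hand sides vanish if $x=0$. So we may assume that $x=y$. Put $t=x/c\in(0,1]$ and

$$M_\pm=\int_0^1(1\pm\theta t)^m\,\mathrm d\theta.$$

Let $\Lambda(v,v')=(v'-v)/\log(v'/v)=\int_0^1v^\theta(v')^{1-\theta}\,\mathrm d\theta$ be the logarithmic mean. Then

$$B(g(c),A(c,c+x))-B(g(c),A(c-x,c))=g(c)\left(M_+-M_--\log\frac{M_+}{M_-}\right),$$

which has the sign of $\Lambda(M_-,M_+)-1$.

If $n=2$, then $M_\pm=1\pm t/2$. Their logarithmic mean is less than their arithmetic mean, which is 1.

If $n=3$, then $M_\pm$ equals $N_\pm=1\pm t+t^2/3$. The function $N_+-N_--\log(N_+/N_-)$ vanishes at $t=0$ and has derivative $2t^4/(9N_+N_-)$. Hence $\Lambda(N_-,N_+)>1$.

For general $n\ge3$ we have $m/2\ge1$, so Jensen's inequality gives $M_\pm\ge N_\pm^{m/2}$. Applying it again, to the integral formula for $\Lambda$,

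$$\Lambda(M_-,M_+)\ge\Lambda\left(N_-^{m/2},N_+^{m/2}\right)\ge\Lambda(N_-,N_+)^{m/2}>1.\qquad\square$$

*Proof of Theorem 2.* Suppose first that $n\ge3$.

(a) Take the cells of the $k$ most probable atoms. Slide them upwards, starting with the highest, until they tile $[1-s_k,1]$. Then, as long as some cell lies directly below a shorter one, exchange the two. By Lemmas 1 and 2, each of these moves strictly increases the total loss. The process ends after finitely many moves, with total loss

$$T_k=\sum_{j=1}^kL(1-s_j,1-s_{j-1}).$$

Letting $k\to\infty$ and using Proposition 1 gives $\varepsilon(P)\le\varepsilon_{\mathrm{top}}(q)$. If $P$ has finite support, we can take all of its cells at once, and the inequality is strict unless no move is made. Sliding downwards and moving longer cells below shorter ones gives $\varepsilon(P)\ge\varepsilon_{\mathrm{bot}}(q)$ in the same way.

(b) Regard $T_k$ as a function of $s_1,\ldots,s_k$, and move along the segment from $q$ to $q'$. Every sequence on this segment is non-increasing, and each $s_j$ moves at the constant rate $s_j'-s_j\ge0$. By (1), at a point of the segment and with $c=1-s_j$,

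$$\frac{\partial T_k}{\partial s_j}=B(g(c),A(c,c+q_j))-B(g(c),A(c-q_{j+1},c)),\tag{3}$$

where the second term is omitted if $j=k$. If $s_j$ moves at all, then $c>0$ in the interior of the segment. By Lemma 3, (3) is then positive if $q_j>0$, and it is zero if $q_j=0$. So each index makes a non-negative contribution to $T_k(q')-T_k(q)$.

Now let $j$ be the first index with $s_j<s_j'$. Then $q_j'>0$, so the $j$th term of the sequence is positive throughout the interior of the segment. The contribution of this index is therefore positive, and it is the same for all $k>j$. Letting $k\to\infty$ gives the strict inequality.

For $n=2$, the signs in Lemmas 1 and 2 are reversed, which gives (a). For (b), we use $T_k=\sum_{j\le k}L(s_{j-1},s_j)$. With $c=s_j$, the derivative (3) becomes

$$B(g(c),A(c-q_j,c))-B(g(c),A(c,c+q_{j+1})),$$

and the same argument applies with the second inequality of Lemma 3. □

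## B Proof for the size of the worst case

We use the following logarithmic Sobolev inequality of Mueller and Weissler [1982]. If $\mu$ is the uniform probability measure on $[-1,1]$ and $v$ is smooth and positive, then

$$\int v^2\log\frac{v^2}{\int v^2\,\mathrm d\mu}\,\mathrm d\mu\le\int(1-x^2)\,v'(x)^2\,\mathrm d\mu(x).\tag{4}$$

This is the sharp inequality on the two-dimensional sphere, applied to a function of one coordinate. See also Dolbeault et al. [2012, Corollary 2].

Write $w(u)=g'(u)^2/g(u)=nm^2u^{n-3}$.

**Lemma 4.** *For $0\le a<b\le1$,*

$$\frac{(b-a)^3}{24}\,\frac{g'(a)^2}{g(b)}\le L(a,b)\le\frac{(b-a)^2}{24}\int_a^bw(u)\,\mathrm du.$$

*Proof.* We may assume that $a>0$, and obtain the case $a=0$ as a limit. Rescaling (4) to $[a,b]$ and taking $v=\sqrt g$ gives

$$L(a,b)\le\frac14\int_a^b(u-a)(b-u)\,w(u)\,\mathrm du.$$

Let $c$ be the midpoint of $[a,b]$. Since $n$ is an integer, $w$ is convex, and so $w(c+s)+w(c-s)$ is non-decreasing in $s\ge0$. The weight $(u-a)(b-u)$ is a decreasing function of $|u-c|$ with average $(b-a)^2/6$. Chebyshev's integral inequality now gives the upper bound.

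For the lower bound, Taylor's theorem gives $B(s,t)\ge(s-t)^2/(2\max(s,t))$. Also $g'\ge g'(a)$ on $[a,b]$, so the variance of $g$ under the uniform distribution on $[a,b]$ is at least $g'(a)^2(b-a)^2/12$. Hence

$$L(a,b)=\int_a^bB(g(u),A(a,b))\,\mathrm du\ge\frac{b-a}{2g(b)}\cdot\frac{g'(a)^2(b-a)^2}{12}.\qquad\square$$

Next we record some properties of $\varphi$. We have $\varphi(0+)=0$ and, with $x=\lambda/2$,

$$\lambda\varphi'(\lambda)=1-\frac{x^2}{\sinh^2x}\in(0,1).$$

So $\varphi$ is increasing and $\varphi(\lambda)-\log\lambda$ is decreasing.

Moreover, $\varphi'(\lambda)/\lambda=\frac14\left(x^{-2}-\sinh^{-2}x\right)$ decreases from $\frac1{12}$. The sign of its derivative is given by Lazarević's inequality $\sinh^3x>x^3\cosh x$. That inequality holds because $\sinh x\,(\cosh x)^{-1/3}$ has derivative $\frac23(\cosh x)^{2/3}+\frac13(\cosh x)^{-4/3}$, which exceeds 1 by the AM–GM inequality. Consequently,

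$$t\mapsto\varphi(\sqrt t)\text{ is concave},\qquad\varphi(\lambda)\le\frac{\lambda^2}{24},\qquad\varphi(c\lambda)\le c^2\varphi(\lambda)\ \text{ for }c\ge1.\tag{5}$$

**Lemma 5.** *Let $0\le a<b\le1$, and let $V$ have density $g/(b^n-a^n)$ on $[a,b]$. Then*

$$\varphi\!\left(\frac{m(b-a)}{b}\right)\le\frac{L(a,b)}{b^n-a^n}\le\varphi\left(n(b-a)\,\mathbb E\!\left[V^{-1}\right]\right).$$

*Proof.* By continuity we may assume that $a>0$. The middle quantity is $J=\mathbb E\log(g(V)/A(a,b))$, which is the KL divergence from the uniform distribution on $[a,b]$ to the distribution of $V$.

For the upper bound, put $\tau=n\log(b/a)$ and $\lambda=n(b-a)\mathbb E[V^{-1}]$. The variable $n\log(b/V)$ is a standard exponential conditioned to lie in $[0,\tau]$, so its mean is $1-\tau/(e^\tau-1)$. Therefore

$$\begin{aligned}J&=\mathbb E\log\frac{n(b-a)}{V}-\log(1-e^{-\tau})-\mathbb E\left[n\log\frac bV\right]\\&=\mathbb E\log\frac{n(b-a)}{V}+\varphi(\tau)-\log\tau\\&\le\log\lambda+\varphi(\tau)-\log\tau,\end{aligned}$$

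by Jensen's inequality. Since $V$ has an increasing density, $\mathbb E[V^{-1}]$ is at most the uniform average of $1/u$ over $[a,b]$. This says that $\lambda\le\tau$. Hence $\varphi(\tau)-\log\tau\le\varphi(\lambda)-\log\lambda$, and $J\le\varphi(\lambda)$.

For the lower bound, put $t=(b-a)/b$. The variable $Y=(b-V)/(b-a)$ has density proportional to $(1-ty)^m$ on $[0,1]$. Let $\rho$ be the probability density on $[0,1]$ proportional to $e^{-mty}$. The ratio $(1-ty)^m/\rho(y)$ is decreasing, so $\mathbb EY$ is at most the mean of $\rho$. Using the non-negativity of KL divergence, and then the fact that $\log\rho$ is affine and decreasing,

$$J\ge\mathbb E\log\rho(Y)\ge\int_0^1\rho\log\rho=\varphi(mt).\qquad\square$$

*Proof of Theorem 3.* (a) Let $n\ge3$. Summing the upper bound of Lemma 4 over the cells of $P_p^*$ gives

$$E_n(p)\le\frac{p^2}{24}\int_0^1w(u)\,\mathrm du=\frac{nm^2}{24(n-2)}\,p^2.$$

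For fixed $\delta>0$, summing the lower bound over the cells contained in $[\delta,1]$ gives $\liminf_{p\to0}E_n(p)/p^2\ge\frac1{24}\int_\delta^1w$. Now let $\delta\to0$.

If $n=2$, then $w(u)=2/u$. The cell $[0,p]$ has loss $K_2p^2$, and the other cells have total loss at most $\frac{p^2}{24}\int_p^1w=\frac{p^2}{12}\log\frac1p$. In the other direction, the cell $[(j-1)p,jp]$ has loss at least $p^2/(12j)$. Summing over $j\le\lfloor1/p\rfloor$ gives $E_2(p)\ge\frac{p^2}{12}\log\frac1p$.

(b) Let $[a_j,b_j]$ be the cells of $P_p^*$, and let $V_j$ be the corresponding variables from Lemma 5. The weights $\pi_j=b_j^n-a_j^n$ sum to 1. Each cell either has length $p$ or starts at 0, so $(b_j-a_j)/b_j\ge p$. By Lemma 5 and (5),

$$E_n(p)\ge\varphi(mp)\ge\left(\frac mn\right)^2\varphi(np).$$

Next put $Z_j=np\,\mathbb E[V_j^{-1}]$. We have $\int_0^1g(u)u^{-i}\,\mathrm du=n/(n-i)$ for $i=1,2$. So Lemma 5 and Jensen's inequality give

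$$E_n(p)\le\sum_j\pi_j\varphi(Z_j),\qquad\sum_j\pi_jZ_j=\frac{n}{n-1}\,np,\qquad\sum_j\pi_jZ_j^2\le\frac{n}{n-2}\,(np)^2.\tag{6}$$

By (5), it follows that

$$E_n(p)\le\varphi\!\left(\sqrt{\frac{n}{n-2}}\;np\right)\le\frac{n}{n-2}\,\varphi(np).$$

(c) We treat three ranges of $n$.

*The case $n=2$.* By (a), $E_2(p)/p\le K_2+\frac1{12e}<0.23<2c_*$.

*The case $3\le n\le6$.* If $p\le0.6$, then (a) gives

$$\frac{E_n(p)}{np}\le\frac{25}{96}\cdot0.6=0.15625<c_*.$$

If $p>0.6$, put $a=1-p<0.4$. The staircase distribution has probabilities $a$ and $p$, in that order. Its divergence is 0 if $a=0$, and otherwise is

$$B(a^n,a)+B(1-a^n,1-a)\ge aB(a^m,1)\ge a\beta_n,\qquad\text{where}\quad\beta_n=B(0.4^m,1).$$

So $E_n(p)\le K_n-a\beta_n=K_np+(K_n-\beta_n)a$. To four decimal places, the constants are as follows.

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $K_n$ | 0.4319 | 0.6363 | 0.8094 | 0.9584 |
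| $\beta_n$ | 0.5468 | 0.7601 | 0.8806 | 0.9428 |
| $c_*n$ | 0.4857 | 0.6476 | 0.8094 | 0.9713 |

For $n\le5$ this gives $E_n(p)\le K_np\le c_*np$. The first inequality is an equality exactly when $p=1$, and the second exactly when $n=5$. For $n=6$ we use $a<\frac23p$ to obtain

$$E_6(p)\le\left(0.9585+\tfrac23\cdot0.016\right)p<0.97p<6c_*p.$$

*The case $n\ge7$.* We claim that $\varphi(\lambda)\le0.1385\lambda$ for all $\lambda>0$.

- For $\lambda\le3.3$, this follows from $\varphi(\lambda)\le\lambda^2/24$.
- For $3.3\le\lambda\le5.8$, we use the tangent to the concave function $\varphi(\sqrt t)$ at $t=25$. Since $\varphi(5)=0.6501\ldots$ and $5\varphi'(5)=0.8292\ldots$, it gives $\varphi(\lambda)\le0.236+0.0166\lambda^2$. This convex bound is less than $0.1385\lambda$ at both endpoints, and hence between them.
- For $\lambda\ge5.8$, we have $\varphi(\lambda)-\log\lambda\le\varphi(5.8)-\log5.8<-0.979$. Therefore $\varphi(\lambda)<\log\lambda-0.979\le e^{-1.979}\lambda<0.1385\lambda$.

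By the claim and (6),

$$E_n(p)\le0.1385\cdot\tfrac76\,np<0.1616\,np<c_*np.\qquad\square$$

## C Proof for a given Rényi entropy

*Proof of Theorem 4.* The bounds increase with $\|q\|_\alpha$, which is non-increasing in $\alpha$. So it suffices to prove each one for the largest permitted $\alpha$.

If $n=2$, then Lemma 1 gives $L(a,b)\le L(0,b-a)=K_2(b-a)^2$, and we sum over the cells.

Now let $n\ge3$. Put $G(r)=L(1-r,1)$ and $r_j=(q_1^\alpha+\cdots+q_j^\alpha)^{1/\alpha}$. The first term of $\varepsilon_{\mathrm{top}}(q)$ is $G(r_1)$. By Theorem 2(a) and the continuity of $G$, it is enough to show that

$$L(1-s_j,1-s_{j-1})\le G(r_j)-G(r_{j-1})\qquad\text{for }j\ge2.\tag{7}$$

Note that $q_j\le r_{j-1}\le s_{j-1}$ for these $j$. For $0<r<1$, write $c=1-r$ and $t=r/c$. By (1),

$$G'(r)=g(c)\,B(1,M),\qquad\text{where}\quad M=\int_0^1(1+\theta t)^m\,\mathrm d\theta.$$

*The case $n=3$ and $\alpha=2$.* Here $M=1+t+t^2/3\le e^t$. So $B(1,M)=M-1-\log M\ge t^2/3$, and $G'(r)\ge r^2$. Hence

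$$G(r_j)-G(r_{j-1})\ge r_{j-1}\,\frac{r_j^2-r_{j-1}^2}{2}\ge\frac{q_j^3}{2}.$$

Since $w=12$, Lemma 4 bounds the left-hand side of (7) by $q_j^3/2$, as required.

*The case $n\ge4$ and $\alpha=3$.* Put $v=mt/2$. By Jensen's inequality and $m\ge3$, we have $M\ge(1+v/m)^m\ge(1+v/3)^3$. Using $\log(1+x)\le x-x^2/2+x^3/3$,

$$B(1,M)\ge v+\frac{v^2}{3}+\frac{v^3}{27}-3\log\left(1+\frac v3\right)\ge\frac{v^2}{2}.$$

Thus $G'(r)\ge r^2w(1-r)/8$. We integrate this using the substitution $r^3=r_{j-1}^3+\theta q_j^3$ for $0\le\theta\le1$. We have $r\le s_{j-1}+\theta q_j$, because

$$(s_{j-1}+\theta q_j)^3\ge s_{j-1}^3+3\theta s_{j-1}^2q_j\ge r_{j-1}^3+\theta q_j^3.$$

Since $w$ is increasing,

$$G(r_j)-G(r_{j-1})\ge\frac{q_j^3}{24}\int_0^1w(1-s_{j-1}-\theta q_j)\,\mathrm d\theta=\frac{q_j^2}{24}\int_{1-s_j}^{1-s_{j-1}}w(u)\,\mathrm du.$$

Lemma 4 now gives (7).

Equality holds in the theorem when the only cell is $[1-r,1]$ for $n\ge3$, or $[0,r]$ for $n=2$.

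Finally, take just the two cells $[1-2\delta,1-\delta]$ and $[1-\delta,1]$. As $\delta\to0$, Lemma 4 gives

$$\varepsilon\sim2\cdot\frac{w(1)\delta^3}{24},\qquad L(1-\|q\|_\alpha,1)\sim2^{3/\alpha}\cdot\frac{w(1)\delta^3}{24}.$$

So the displayed inequality of the theorem fails for small $\delta$ if $\alpha>3$. □

## D Proof for other divergences

*Proof of Theorem 5.* The proof of Proposition 1 applies unchanged to $\varepsilon_f$ and $L_f$. The formulas (1) hold for $L_f$ with $B$ replaced by

$$B_f(s,t)=f(s)-f(t)-f'(t)(s-t)=\int_t^s(s-v)f''(v)\,\mathrm dv.$$

Since $f''(v)\le nf''(n)/v$ on $(0,n]$, we have $0\le B_f\le nf''(n)B$ for the relevant arguments. So the derivatives again extend continuously to the closed triangle.

Beyond these facts, the proof of Theorem 2 uses only the positivity of three quantities: the derivative in Lemma 1, the difference $\Delta$ in Lemma 2, and the difference between the two sides in Lemma 3. We transfer their positivity to $f$ by a sign-change argument of the kind used by Karlin and Novikoff [1963].

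We show below that each quantity has the form $\int\kappa(v)f''(v)\,\mathrm dv$, where $\kappa$ does not depend on $f$, and $\kappa$ is non-positive below some $v_0>0$ and non-negative above it. Since $vf''(v)$ is non-decreasing, this gives

$$\int\kappa(v)f''(v)\,\mathrm dv\ge v_0f''(v_0)\int\frac{\kappa(v)}{v}\,\mathrm dv.$$

The last integral is the same quantity for $f(v)=v\log v$, which is positive by Appendix A.

*Sliding.* With $A=A(a,b)$, the quantity is $B_f(g(b),A)-B_f(g(a),A)$. Here $\kappa(v)=g(a)-v$ on $(g(a),A)$, $\kappa(v)=g(b)-v$ on $(A,g(b))$, and $\kappa=0$ elsewhere.

*Exchanging.* Let $v_1<v_2<v_3<v_4$ be the averages $A(a,a+x)$, $A(a,a+y)$, $A(a+x,b)$ and $A(a+y,b)$. The quantity is

$$-xf(v_1)+yf(v_2)-yf(v_3)+xf(v_4).$$

It vanishes for affine $f$, because $xv_1+yv_3=yv_2+xv_4$. By Taylor's theorem, it has the required form with

$$\kappa(v)=-x(v_1-v)_++y(v_2-v)_+-y(v_3-v)_++x(v_4-v)_+.$$

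This function vanishes outside $(v_1,v_4)$. It is negative on $(v_1,v_2]$, affine on $[v_2,v_3]$ and positive on $[v_3,v_4)$, so it changes sign once.

*Moving a boundary.* The quantity is $B_f(g(c),A(c,c+y))-B_f(g(c),A(c-x,c))$. Here $\kappa(v)=v-g(c)$ on $(A(c-x,c),A(c,c+y))$, and $\kappa=0$ elsewhere.

This proves Theorem 2 for $\varepsilon_f$. The statement about $P_p^*$ follows as in the proof of Theorem 1. □
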